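\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\epsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\title{\bf When forgetting implies convergence\\ in finite interacting tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barta showed that interacting tempering, an adaptive Markov chain Monte Carlo algorithm, forgets its starting state quickly even when it needs exponential time to converge. We show that forgetting does imply convergence if polynomially many copies of the starting state are kept in the history from which proposals are drawn, and the temperature ladder and the burn-in have sufficient polynomial length. It is then enough that the expected energy forgets the start. If, at every temperature, this expectation varies by at most $\Delta$ over all starting states, then every coordinate is within $\Delta+O(\eps)$ of its target in total variation. Here the ladder has $n^5/\eps^3$ temperatures, where $n$ bounds the range of the energy and the logarithm of the number of states, and the running time may be superexponential in $n$. The result holds for every positive target on a finite space and all local kernels, provided the hottest coordinate makes independent uniform draws. In the same setting we determine, up to polynomial factors, the burn-in needed to reach accuracy $1/n$ from every start. It is the largest factor by which a state becomes overpopulated when an equilibrium sample is heated. For Barta's shorter ladder we prove that forgetting in total variation, to a specified polynomial accuracy, implies convergence.
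\end{abstract}

\section{Introduction}

A standard way to judge a Markov chain Monte Carlo (MCMC) simulation is to repeat it from several starting points and compare the results \cite{GR}. For a time-homogeneous chain this practice rests on a simple inequality: the distance to stationarity is at most the largest distance between the laws obtained from two starting states \cite[Section 4.4]{LPW}. The proof starts one copy of the chain in equilibrium, where it remains.

That proof is not available for interacting tempering \cite{FMP}, a relative of the equi-energy sampler \cite{KZW}. The algorithm runs one process at each temperature of a ladder, and each process draws proposals from the stored past of its hotter neighbor. It does not preserve its target. Ergodicity is established in \cite{FMP}. Error bounds for this and related algorithms, with a fixed number of levels or under stability or curvature assumptions, are given in \cite{AW,DD,PS}, and lower bounds in \cite{SW}.

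Barta \cite{Barta} proved that the inequality itself fails badly. For a broad class of targets in dimension $q$, interacting tempering forgets its start in $O(q\log q)$ steps, although for some of these targets convergence takes exponential time. He concluded that comparisons between runs may be of little use for such algorithms. This leaves two questions. Is there any kind of forgetting that guarantees convergence of interacting tempering? And what determines the time to convergence?

We answer both questions for a sufficiently fine polynomial ladder, after one change to the algorithm: some copies of the starting state are left in the stored history. Our main result, Theorem \ref{thm:main}, restores the Markov chain inequality up to a small additive error, with no mixing assumption. It also gives something that is false for Markov chains. Only the \emph{expected energy} at each temperature has to forget the start, and convergence in total variation follows. Theorem \ref{thm:time} identifies the necessary and sufficient burn-in up to polynomial factors. It also shows that whenever the unchanged algorithm has not converged, a single well-chosen state exposes the failure in one pair of runs. For short ladders, including the one in \cite{Barta}, Theorem \ref{thm:short} gives a weaker implication from forgetting to convergence.

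The closest precedents concern sequential Monte Carlo. There, inserting one exactly distributed ancestral line into the particle system makes the output exact \cite{ADH}. This identity and reverse annealing are used to measure accuracy in \cite{CM,GGA}, and they suggested our approach. Fluctuations of a free energy estimate serve as an error indicator in population annealing \cite{WMK}. The linear operators that we use are the usual Feynman--Kac propagators \cite{DM}. Their stability is a known sufficient condition for sequential methods to work on multimodal targets \cite{EM,Sch}; see also \cite{MS}. Energy traces are proposed as a diagnostic for parallel tempering in \cite{SSBC}, under the assumption that each local move draws an independent energy.

The exact identity of \cite{ADH} does not carry over to interacting tempering. Because of the Metropolis acceptance step, the law at one temperature depends nonlinearly on the history at the previous one, even after normalization is accounted for. A direct estimate of this feedback loses a factor exponential in the range of the energy. Most of our work goes into two entropy arguments which show that the feedback is negligible on a fine ladder, even far from equilibrium.

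Sections \ref{sec:ass} and \ref{sec:alg} describe the setting and the algorithm. The main result is stated and proved in section \ref{sec:main}, and section \ref{sec:short} treats short ladders. Section \ref{sec:ex} gives examples of fast and slow convergence. Section \ref{sec:diag} returns to diagnostics and lists the limitations of the results.

\section{Assumptions}\label{sec:ass}

Let $\pi$ be a probability distribution on a finite set $\X$ with at least two points. We assume throughout that the following holds for some number $n\ge1$.
\begin{itemize}
\item[(A)] We have $\log|\X|\le n$, and $\pi(x)\propto e^{S(x)}$ for a function $S:\X\to[0,n]$. Independent draws from the uniform distribution $\pi_0$ on $\X$ are available.
\end{itemize}
We call $S$ the energy, with the sign opposite to the one used in physics. The Ising, Potts, spin glass and random graph models of \cite{Barta} satisfy (A) with $n$ proportional to the dimension. That paper allows a rapidly mixing chain in place of exact uniform draws, but all its examples live on product spaces, where exact draws are easy.

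Given an integer $L\ge1$, put $s:=S/L$ and $\sigma:=n/L$, so that $0\le s\le\sigma$. The tempered distributions are
\[
\pi_j:=\pi_0\,e^{js}/Z_j,\qquad Z_j:=\pi_0(e^{js}),\qquad j=0,\dots,L .
\]
Thus $\pi_L=\pi$ and $\pi_j(x)\ge e^{-2n}$. For $j\ge1$, let $P_j$ be any Markov kernel with $\pi_jP_j=\pi_j$. It need not be reversible or irreducible.

We write $\|\cdot\|$ for total variation distance, $\|f\|_\infty$ for the supremum norm, $\osc f:=\max f-\min f$, and $H(\cdot|\cdot)$ for relative entropy. Pinsker's inequality reads $2\|\mu-\nu\|^2\le H(\mu|\nu)$.

\section{The algorithm}\label{sec:alg}

Besides $L$, the parameters are the interaction probability $v\in(0,1)$, the burn-in $G\ge2$, and the number $M$ of retained copies of the start. Put $t_j:=jG$.

\medskip\noindent{\bf The algorithm:} Fix a start $\bx=(x_0,\dots,x_L)\in\X^{L+1}$. The variables $X^{(0)}_u$, $u\ge0$, are independent and uniform. The history of coordinate $j$ at time $u\ge t_j$ is the probability measure
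\[
\mu_{j,u}:=\frac{1}{M+u-t_j+1}\Big(M\delta_{x_j}+\sum_{i=t_j}^{u}\delta_{X^{(j)}_i}\Big).
\]
Coordinate $j\ge1$ stays at $x_j$ up to time $t_{j-1}$. For $u\ge t_{j-1}$ it makes the step $u\to u+1$, using fresh randomness, with the following kernel $K_{j,\mu}$, where $\mu=\mu_{j-1,u}$. With probability $1-v$, move from the current state $x$ according to $P_j$. With probability $v$, draw $y$ from $\mu$ and move there with probability
\[
\alpha(x,y):=\min\{1,e^{s(y)-s(x)}\},
\]
staying at $x$ otherwise. $\Box$

\medskip
Replacing $M$ by $0$, with all other parameters unchanged, gives the algorithm of \cite{Barta} with a general ladder and burn-in. We call this the \emph{plain process}. For $M>0$ the start has weight at most
\[
\eta:=M/G
\]
in the history of coordinate $j$ from time $t_{j+1}$ on, and this weight tends to zero as time passes.

Write $\D_\bx$ and $\E_\bx$ for laws and expectations under the start $\bx$, and define
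\begin{align*}
d(t)&:=\max_{j,\bx}\|\D_\bx(X^{(j)}_t)-\pi_j\|,\\
\bar d(t)&:=\max_{j,\bx,\by}\|\D_\bx(X^{(j)}_t)-\D_\by(X^{(j)}_t)\|,\\
\Delta(t)&:=\max_{j,\bx,\by}\big|\E_\bx S(X^{(j)}_t)-\E_\by S(X^{(j)}_t)\big|.
\end{align*}
Clearly $\Delta(t)\le n\bar d(t)\le2n\,d(t)$. We write $d_0(t)$ for the value of $d(t)$ in the plain process.

\begin{remark}
With $\lambda:=ve^{-\sigma}$ we have
\begin{equation}\label{eq:doeblin}
K_{j,\mu}(x,\cdot)\ge\lambda\mu\quad\text{for all }x.
\end{equation}
So $K_{j,\mu}$ contracts total variation by the factor $1-\lambda$ and has a unique stationary law, which we denote by $\Phi_j(\mu)$. This minorization is the basis of Barta's coupling. For the plain process that coupling gives $\bar d(t)\le L(1-\lambda)^G$ for $t\ge LG$, whatever the target.
\end{remark}

\section{Main result}\label{sec:main}

In this section $\eps_0>0$ is a sufficiently small absolute constant. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. We work under the following condition on the parameters and on the time $t$:
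\begin{equation}
\eps:=(n^5/L)^{1/3}\le\eps_0,\qquad M\ge L^4/v^2,\qquad G\ge L^2M,\qquad LG\le t\le e^{\sqrt L}.\tag{B}
\end{equation}
The condition does not involve the kernels, and it involves the target only through $n$.

\begin{theorem}\label{thm:main}
Under (A) and (B),
\[
d(t)\le\Delta(t)+C\eps .
\]
In particular, $\tfrac12\bar d(t)\le d(t)\le n\bar d(t)+C\eps$. Moreover, if $\Delta(t)\le2$, then the plain process satisfies $d_0(t)\le C\eps$.
\end{theorem}

To describe when convergence occurs, let
\[
R_j:=v\sum_{i\ge0}(1-v)^iP_j^i,\qquad w_j:=\pi_j/\pi_{j-1},\qquad Q_jf:=w_j\,R_jf .
\]
The kernel $R_j$ performs the local moves between two attempted interactions. Put $Q_{j,m}:=Q_{j+1}\cdots Q_m$, with $Q_{m,m}:=I$, and note that $\pi_jQ_{j,m}=\pi_m$. Define
\[
h_{j,m}:=Q_{j,m}1,\qquad \kappa_m:=\max_{j\le i\le m}\|h_{j,i}\|_\infty,\qquad\kappa:=\kappa_L .
\]
Since $w_j\le e^\sigma$, we have $h_{j,m}\le e^{(m-j)\sigma}$ and $1\le\kappa\le e^n$. If $R_j^*$ is the time reversal of $R_j$ with respect to $\pi_j$, then backward induction on $j$ gives
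\begin{equation}\label{eq:heat}
h_{j,m}(x)=\frac{(\pi_mR_m^*\cdots R_{j+1}^*)(x)}{\pi_j(x)} .
\end{equation}
Thus $\kappa$ is the largest overpopulation of a state that occurs when an equilibrium sample is heated along the ladder by reversed local moves. Finally, let
\[
W_m:=\frac1L\sum_{j<m}S(X^{(j)}_t).
\]
This is the thermodynamic integration estimate \cite{GM} of $\log Z_m$, computed from the single snapshot at time $t$.

\begin{theorem}\label{thm:time}
Assume (A) and (B).
\begin{itemize}
\item[(a)] If $G\ge\kappa L^2M$, then $d(t)\le C\eps$. From every start, $\max_m|W_m-\log Z_m|\le C\eps$ with probability at least $1-2\eps$.
\item[(b)] If $G\ge\kappa M/30$, the conclusions of (a) hold for the plain process.
\item[(c)] If $G<\kappa M/30$, then $\Delta(t)>2$, and hence $d(t)>1/n$. Moreover, there are a state $x\in\X$ and a level $m$ such that each of the following has probability at least $1-2\eps$: the process started at $(x,\dots,x)$ has $W_m\ge\log Z_m+2$; the plain process, from any given start, has $|W_m-\log Z_m|\le C\eps$.
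\end{itemize}
\end{theorem}

\begin{remark}
Take $v\ge e^{-n}$, let $L$ be a large constant multiple of $n^8$, so that $C\eps\le1/n$, and put $M=\lceil L^4/v^2\rceil$. Then the least burn-in $G\ge L^2M$ with $d(LG)\le1/n$ lies between $\kappa M/30$ and $\lceil\kappa L^2M\rceil$. It therefore equals $\kappa$ up to a factor polynomial in $n$ and $1/v$. When $1/v$ is polynomial in $n$, this burn-in is polynomial if and only if $\kappa$ is.
\end{remark}

\begin{remark}
No inequality like the first one in Theorem \ref{thm:main} holds for Markov chains. If a target has two wells that are mirror images of each other, a chain that mixes quickly within each well and rarely crosses will forget its starting energy long before it converges. In interacting tempering, the descendants of the start can gain weight only by having higher energy than the rest of the history. The proof shows that the excess energy, summed along the ladder, measures their total gain.
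\end{remark}

We now prepare the proofs. Put $\delta:=L^{-3/2}$ and $k:=\lceil n^3/\eps^2\rceil$. Under (B), $L$ is large, $n\le L^{1/5}$ and $k\ge L^{3/5}$. Consequently
\begin{equation}\label{eq:par}
\eta\le\delta\le\sigma\le\tfrac1{10},\qquad L\delta\le\eps,\qquad L\sigma^2\le\eps^3,\qquad k\sigma\le2\eps/n,\qquad 2^{1-k}t\le\delta .
\end{equation}

To follow proposals back through the histories we use an auxiliary \emph{time chain}, independent of the algorithm. Started from $(m,u)$, where $t_m\le u\le t$, it has $T_m=u$, and $T_j$ is uniform on $\{t_j,\dots,T_{j+1}\}$ given $T_{j+1}$. Brackets $\langle\cdot\rangle$ denote averages over this chain only. Let
\[
\theta_{j,u}:=\frac{M}{M+u-t_j+1},\qquad \theta^m_j:=\langle\theta_{j,T_{j+1}}\rangle\le\eta\quad(j<m),
\]
where the chain in the definition of $\theta^m_j$ starts from $(m,t)$.

We need two facts about the time chain. Under the monotone coupling of two copies, their expected distance halves at each step. So the law of $T_{m-k}$ changes by at most $2^{-k}t\le\delta$ in total variation when $u$ changes. Also $\langle T_j-t_j\rangle=(\langle T_{j+1}-t_{j+1}\rangle+G)/2$, whence $\langle T_{j+1}-t_{j+1}\rangle\le G+1$ for $m-j\ge k$. By Jensen's inequality,
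\begin{equation}\label{eq:theta}
\theta^m_j\ge\frac{M}{M+2G+2}\ge\frac\eta3\qquad\text{if }m-j\ge k.
\end{equation}

Define nonrandom numbers $z_m=z_m(\bx)\ge1$ by
\begin{equation}\label{eq:z}
z_m:=1+\sum_{j<m}\theta^m_j\,z_j\,h_{j,m}(x_j).
\end{equation}
For the plain process we put $\theta_{j,u}:=0$, so that $z_m=1$, while $\eta$ keeps its value from (B). Call $m$ \emph{regular} if $\kappa_m\le30/\eta$ and $z_j\le10$ for all $j<m$. Both theorems will follow from the next result.

\begin{prop}\label{prop:rep}
Assume (A) and (B), and consider either the process with $M$ copies or the plain process, started at $\bx$. If $m$ is regular, then
\begin{gather}
\|\D_\bx(X^{(m)}_t)-\pi_m\|\le1-1/z_m+C\eps,\label{eq:tv}\\
\E_\bx W_m=\log Z_m+\log z_m+O(\eps).\label{eq:mean}
\end{gather}
With probability at least $1-2\eps$, we have $|W_i-\log Z_i-\log z_i|\le C\eps$ for all $i\le m$.
\end{prop}

The proof needs three lemmas. For $u\ge t_j$ put
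\[
\rho_{0,u}:=\pi_0,\qquad\rho_{j,u}:=\Phi_j(\mu_{j-1,u})\ \ (j\ge1),\qquad\bar\rho_{j,u}:=\frac1{u-t_j+1}\sum_{i=t_j}^u\rho_{j,i}.
\]
Let $\F_j$ be generated by the whole trajectories of coordinates $0,\dots,j$, and let $\F_{-1}$ be trivial. The first lemma controls the sampling noise. It does not use (B), and it holds for every $M\ge0$ and every $\delta\in(0,1/2)$.

\begin{lemma}\label{lem:noise}
(a) For $u\ge t_j$ we have $\|\D_\bx(X^{(j)}_u\mid\F_{j-1})-\rho_{j,u}\|\le2/(\lambda^2G)$.

(b) Let $F$ be a finite nonrandom set of nonnegative functions, let $t\ge LG$, and put $\ell:=C\lambda^{-2}\delta^{-1}\log^2(|F|t/\delta)$. There is an event $\Omega$ of probability at least $1-\delta$ on which, for all $j<L$, $t_{j+1}\le u\le t$ and $f\in F$,
\[
\Big|\frac1{u-t_j+1}\sum_{i=t_j}^uf(X^{(j)}_i)-\bar\rho_{j,u}(f)\Big|\le\delta\,\bar\rho_{j,u}(f)+\frac{\ell}{G}\|f\|_\infty .
\]
\end{lemma}

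\pf{Lemma \ref{lem:noise}}
Given $\F_{j-1}$, coordinate $j$ is an inhomogeneous Markov chain. Once it is running, each step contracts total variation by $1-\lambda$.

(a) The case $j=0$ is trivial. For $j\ge1$ and $1\le i\le G$ we have $\|\mu_{j-1,u-i}-\mu_{j-1,u}\|\le i/G$. The same bound holds for the rows of the corresponding kernels. Replacing the last $G$ kernels one at a time by $K_{j,\mu_{j-1,u}}$ bounds the distance by
\[
(1-\lambda)^G+\sum_{i\ge1}\frac iG(1-\lambda)^{i-1}\le\frac2{\lambda^2G}.
\]

(b) Fix $j,u,f$, normalize $\|f\|_\infty=1$, and condition on $\F_{j-1}$. Put $p:=\delta/(3|F|t^3)$ and $B:=\lceil\lambda^{-1}\log(1/p)\rceil$. Split the times $t_j,\dots,u$ into residue classes modulo $B$. Within a class, the law of each variable given the earlier ones is within $(1-\lambda)^B\le p$ of its marginal law. So the class can be coupled to independent variables with the same marginals, with failure probability at most $p$ for each variable after the first.

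By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with total mean $a$ deviates from $a$ by at most
\[
\sqrt{2a\log(1/p)}+\log(1/p)\le\delta a+2\delta^{-1}\log(1/p),
\]
except with probability $2p$. Add these bounds over the at most $B$ classes, divide by $u-t_j+1\ge G$, and use (a) to replace the marginal laws by the $\rho_{j,i}$. This gives the stated inequality, with failure probability at most $2(t+1)p\le3tp$. There are at most $t^2|F|$ triples $(j,u,f)$. $\Box$

\medskip
Return to (B) and $\delta=L^{-3/2}$. Our families will satisfy $|F|\le CL^2|\X|$, so that $\ell\le Cv^{-2}L^{5/2}\le C\delta M$. On $\Omega$ we then have, in the range of Lemma \ref{lem:noise}(b),
\begin{equation}\label{eq:star}
\mu_{j,u}(f)=\theta_{j,u}f(x_j)+e^{O(\delta)}\bar\rho_{j,u}(f)+O(\delta\eta\|f\|_\infty).
\end{equation}
By averaging, \eqref{eq:star} extends to convex combinations of members of $F$, even with random coefficients, if $\|f\|_\infty$ is replaced by the largest norm of the members used. The error in Lemma \ref{lem:noise}(a) is at most $\delta$.

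Let $r:=1-\alpha\in[0,\sigma]$ be the rejection probability. For a probability measure $\nu$ put
\[
b_\nu(x):=\sum_yr(x,y)\nu(y),\qquad a_\nu(x):=\sum_yr(y,x)\nu(y).
\]
Since $r(x,y)=(s(x)-s(y))_++O(\sigma^2)$,
\begin{equation}\label{eq:ab}
b_\nu-a_\nu=s-\nu(s)+O(\sigma^2).
\end{equation}
Let $\rho=\Phi_j(\mu)$. Apply $\rho=\rho K_{j,\mu}$ to the function $R_jf$, and use $R_jf-(1-v)P_jR_jf=vf$. This gives the exact balance equation
\begin{equation}\label{eq:bal}
\rho(f-b_\mu R_jf)=\mu\big((1-a_\rho)R_jf\big).
\end{equation}
In particular $\|\rho-\mu R_j\|\le\sigma$.

The second lemma says that the energy distribution changes slowly along the ladder, whether or not the process is near equilibrium. Let $\mathcal E$ consist of $s$ and the functions $r(\cdot,y)$ and $r(y,\cdot)$, $y\in\X$. They all take values in $[0,\sigma]$. For $1\le j\le L$, let $D_j$ be the maximum of $|\nu(\phi)-\nu'(\phi)|$ over $\phi\in\mathcal E$ and over $\nu,\nu'$ in the set
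\[
\{\rho_{j-1,t}\}\cup\{\rho_{j,u},\ \mu_{j-1,u}:\ t_j\le u\le t\}.
\]

\begin{lemma}\label{lem:slow}
Assume (B), and let $F$ contain $R_{i+1}\cdots R_j\phi$ for all $\phi\in\mathcal E$ and $0\le i\le j\le L$. Then $\sum_{j=1}^LD_j\le C\eps$ on $\Omega$.
\end{lemma}

\pf{Lemma \ref{lem:slow}}
We first show that if $\nu'=\nu R_j$, then
\begin{equation}\label{eq:pyth}
H(\nu|\nu')\le H(\nu|\pi_j)-H(\nu'|\pi_j).
\end{equation}
We have $\nu'=v\nu+(1-v)\nu'P_j$, so the support of $\nu'$ contains those of $\nu$ and $\nu'P_j$. On this support let $g:=\log(\nu'/\pi_j)$. Then
\[
\nu'P_j(g)=H(\nu'P_j|\pi_j)-H(\nu'P_j|\nu')\le H(\nu'|\pi_j)=\nu'(g).
\]
Hence $\nu(g)\ge\nu'(g)$, which is \eqref{eq:pyth}.

Let $i\ge0$ be a multiple of $k$ with $i+k<L$. Let $\nu_i:=\langle\rho_{i,T_i}\rangle$ for the time chain started from $(i+k,t)$, and put $\nu_j:=\nu_{j-1}R_j$ for $j>i$. By \eqref{eq:bal} and \eqref{eq:star}, if $f\ge0$ and $R_jf\in F$, then
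\[
\rho_{j,u}(f)=\bar\rho_{j-1,u}(R_jf)+O(\sigma\|f\|_\infty).
\]
Let $i+k\le j\le\min\{i+2k,L\}$ and $\phi\in\mathcal E$. Iterating along the time chain started from $(j,u)$, we get
\[
\rho_{j,u}(\phi)=\langle\rho_{i,T_i}(R_{i+1}\cdots R_j\phi)\rangle+O(k\sigma^2)=\nu_j(\phi)+O(k\sigma^2).
\]
The second equality holds because the law of $T_i$ is within $\delta$ of the one defining $\nu_i$. By \eqref{eq:star} the same estimate holds for $\mu_{j,u}(\phi)$ when $j<L$ and $u\ge t_{j+1}$. Therefore
\[
D_j\le\sigma\|\nu_j-\nu_{j-1}\|+Ck\sigma^2\qquad\text{for }i+k<j\le\min\{i+2k,L\}.
\]
By Pinsker's inequality, \eqref{eq:pyth} and $|\log w_j|\le\sigma$,
\[
2\|\nu_j-\nu_{j-1}\|^2\le H(\nu_{j-1}|\pi_{j-1})-H(\nu_j|\pi_j)+\sigma .
\]
Over this range of $j$ the right sides sum to at most $2n+k\sigma\le4n$. By Cauchy--Schwarz, the distances $\|\nu_j-\nu_{j-1}\|$ sum to at most $\sqrt{2nk}$. There are at most $L/k$ values of $i$. Using $D_j\le\sigma$ for $j\le k$, we obtain
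\[
\sum_jD_j\le k\sigma+n\sqrt{2n/k}+Cnk\sigma\le C\eps.\qquad\Box
\]

The third lemma bounds the balance equation from both sides using test functions that do not depend on the history.

\begin{lemma}\label{lem:test}
Assume (B). Let $m\le L$ and $1\le f\le2$. There are nonrandom functions $\psi^+_j$ and $\psi^-_j$, $0\le j\le m$, such that $\psi^\pm_m=f$,
\begin{equation}\label{eq:close}
\psi^\pm_j=e^{O(\eps)}Q_{j,m}f\quad\text{pointwise},
\end{equation}
and the following holds. For $1\le j\le m$, every probability measure $\mu$, and $\rho=\Phi_j(\mu)$,
\begin{equation}\label{eq:super}
\rho\big((1-b_\mu)\psi^+_j\big)\le\mu\big((1-a_\rho)\psi^+_{j-1}/w_j\big),
\end{equation}
and the reverse inequality holds for $\psi^-$.
\end{lemma}

\pf{Lemma \ref{lem:test}}
Given $\psi^+_j$, let $\chi$ solve
\[
\chi=\max\{\psi^+_j,\ (1-\sigma)\psi^+_j+\sigma R_j\chi\}.
\]
The right side is a contraction of $\chi$ in the supremum norm, so there is a unique solution. Put $\psi^+_{j-1}:=w_jR_j\chi$. For every $b:\X\to[0,\sigma]$ we have $(1-b)\psi^+_j\le\chi-bR_j\chi$. Thus \eqref{eq:super} follows from \eqref{eq:bal} applied to $\chi$. For $\psi^-$, use the minimum in place of the maximum.

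It remains to prove \eqref{eq:close}. For either sign,
\[
\chi=(1-\beta_j)\psi^\pm_j+\beta_jR_j\chi
\]
for some nonrandom $\beta_j:\X\to\{0,\sigma\}$. For $\tau\in[0,1]$ define
\[
A_j:=\frac{1-v}{v(1-\tau\beta_j)}(I-P_j),\qquad V_j:=(I+A_j)^{-1}=\int_0^\infty e^{-\zeta}e^{-\zeta A_j}\,d\zeta,
\]
where the fraction acts by multiplication. Since $-A_j$ is a Markov generator, $V_j$ is a Markov kernel. Put $\psi_m:=f$ and $\psi_{j-1}:=w_jV_j\psi_j$.

At $\tau=0$ we have $V_j=R_j$, so $\psi_j=Q_{j,m}f$. At $\tau=1$ the identity $R_j\chi-(1-v)P_jR_j\chi=v\chi$ rearranges to $(I+A_j)R_j\chi=\psi^\pm_j$, so $\psi_j=\psi^\pm_j$. It therefore suffices to show that $|\partial_\tau\log\psi_i|\le C\eps$ for all $i$ and $\tau$.

Differentiating the inverse gives
\[
\partial_\tau V_j=-V_j\,\frac{\beta_j}{1-\tau\beta_j}\,(I-V_j),\qquad\text{so}\qquad|(\partial_\tau V_j)\psi_j|\le2\sigma V_j|\psi_j-V_j\psi_j| .
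\]
Put $N:=n+\log L$. From $V_j^2=\int_0^\infty\zeta e^{-\zeta}e^{-\zeta A_j}d\zeta$ we get $V_j^2g\le NV_jg+e^{-N}\|g\|_\infty$ for $g\ge0$. Since $\max w_j/\min w_j\le e^\sigma$, we also have $\max\psi_j/\min\psi_j\le2e^n$. Fix a state $x$ and let $c:=V_j\psi_j(x)$. Then
\[
V_j|\psi_j-V_j\psi_j|(x)\le(V_j+V_j^2)|\psi_j-c|(x)\le(N+1)V_j|\psi_j-c|(x)+2c/L .
\]
Introduce the tilted kernel $\tilde V_j(x,y):=V_j(x,y)\psi_j(y)/V_j\psi_j(x)$, and put $H_j(x):=H(\tilde V_j(x,\cdot)|V_j(x,\cdot))$. Pinsker's inequality gives $V_j|\psi_j-c|(x)\le c\sqrt{2H_j(x)}$.

Let $(\xi_j)_{i\le j\le m}$ be the chain with $\xi_i=x$ and transition kernels $\tilde V_{i+1},\dots,\tilde V_m$. By the product rule,
\[
|\partial_\tau\log\psi_i(x)|=\Big|\sum_{j=i+1}^m\E\,\frac{(\partial_\tau V_j)\psi_j}{V_j\psi_j}(\xi_{j-1})\Big|\le2\sigma\Big(2+(N+1)\sum_{j=i+1}^m\E\sqrt{2H_j(\xi_{j-1})}\Big).
\]
The law of $(\xi_j)$ has density $f(\xi_m)\prod_{j=i+1}^mw_j(\xi_{j-1})/\psi_i(x)$ with respect to the law of the chain with kernels $V_j$. This density varies by a factor of at most $2e^n$, so it is at most $2e^n$. The chain rule for relative entropy then gives $\sum_j\E H_j(\xi_{j-1})\le n+1$. By Cauchy--Schwarz,
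\[
|\partial_\tau\log\psi_i(x)|\le C\sigma N\sqrt{nL}=C\eps^{3/2}N/n\le C\eps,
\]
where the last step uses $\log L=5\log n+3\log(1/\eps)$. $\Box$

\pf{Proposition \ref{prop:rep}}
Fix $A\subset\X$. Let $F$ consist of the functions in Lemma \ref{lem:slow} and all functions $(1-r(\cdot,y))\psi^\pm_j$, $y\in\X$, obtained from Lemma \ref{lem:test} with $f\in\{1,1+1_A\}$ and any terminal level $i\le m$. Then $|F|\le CL^2|\X|$. Put
\[
c_j:=\rho_{j,t}(s),\qquad\hat z_j:=e^{c_0+\dots+c_{j-1}}/Z_j .
\]
We always have $\hat z_0=1$ and $|\log(\hat z_j/\hat z_{j-1})|\le\sigma$.

Work on $\Omega$, and fix $i\le m$ and $f\in\{1,1+1_A\}$. Let $\phi_j:=(1-b_{\rho_{j,t}})\psi^+_j$. This function is random, but it is a convex combination of members of $F$. By \eqref{eq:close} and regularity, these members have norm at most $C/\eta$.

Let $\rho=\rho_{j,u}$ and $\mu=\mu_{j-1,u}$, where $t_j\le u\le t$. The definition of $D_j$ and \eqref{eq:ab} give
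\[
1-b_\mu=(1-b_{\rho_{j,t}})\,e^{O(D_j)},\qquad 1-a_\rho=(1-b_{\rho_{j-1,t}})\,e^{s-c_{j-1}+O(D_j+\sigma^2)} .
\]
Since $e^{s-c_{j-1}}/w_j=\hat z_{j-1}/\hat z_j$, inequality \eqref{eq:super} implies
\[
\hat z_j\,\rho_{j,u}(\phi_j)\le e^{C(D_j+\sigma^2)}\,\hat z_{j-1}\,\mu_{j-1,u}(\phi_{j-1}).
\]
Apply \eqref{eq:star} to the right side, and average over the time chain started from $(i,t)$. The numbers $Y_j:=\hat z_j\langle\rho_{j,T_j}(\phi_j)\rangle$ then satisfy
\[
Y_j\le e^{C(D_j+\sigma^2+\delta)}\big(Y_{j-1}+\theta^i_{j-1}\hat z_{j-1}\phi_{j-1}(x_{j-1})\big)+C\delta\hat z_{j-1}.
\]
Using $\psi^-$ in place of $\psi^+$ gives the reverse inequality with $-C$ in place of $C$. By Lemma \ref{lem:slow} and \eqref{eq:par}, the exponents sum to $O(\eps)$. By \eqref{eq:close}, $\phi_j=e^{O(\eps)}Q_{j,i}f$ and $Y_0=e^{O(\eps)}\pi_i(f)$. Iterating both inequalities, we obtain
\begin{equation}\label{eq:rep}
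\hat z_i\,\rho_{i,t}(f)=e^{O(\eps)}\Big(\pi_i(f)+\sum_{j<i}\theta^i_j\,\hat z_j\,Q_{j,i}f(x_j)\Big)+O\big(\eps\max_{j<i}\hat z_j\big).
\end{equation}

Suppose that $\hat z_j\le20$ for all $j<i$. Then $\hat z_i\le20e^\sigma$, so \eqref{eq:rep} shows that the large bracket is bounded by an absolute constant. Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:add}
\Big|\hat z_i\,\rho_{i,t}(f)-\pi_i(f)-\sum_{j<i}\theta^i_j\,\hat z_j\,Q_{j,i}f(x_j)\Big|\le C_1\eps .
\end{equation}
We may assume $C_1\eps_0\le1/2$.

We claim that $|\hat z_i-z_i|\le C_1\eps z_i$ for all $i\le m$. This is clear for $i=0$. If it holds below $i$, then regularity gives $\hat z_j\le20$ for $j<i$. Comparing \eqref{eq:add} for $f=1$ with \eqref{eq:z} yields
\[
|\hat z_i-z_i|\le C_1\eps+C_1\eps\sum_{j<i}\theta^i_jz_jh_{j,i}(x_j)=C_1\eps z_i,
\]
which proves the claim. It also follows that $z_m\le C$.

Now subtract the two instances of \eqref{eq:add} at $i=m$. Since $Q_{j,m}1_A\ge0$, we get $\hat z_m\rho_{m,t}(A)\ge\pi_m(A)-2C_1\eps$. Thus $\rho_{m,t}(A)\ge\pi_m(A)/z_m-C\eps$ on $\Omega$. Taking expectations and using Lemma \ref{lem:noise}(a),
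\[
\mathbb P_\bx(X^{(m)}_t\in A)\ge\pi_m(A)/z_m-C\eps .
\]
As $A$ was arbitrary, this proves \eqref{eq:tv}.

Finally, by Lemma \ref{lem:noise}(a),
\[
W_i=\log Z_i+\log\hat z_i+O(n\delta)+\sum_{j<i}\Big(s(X^{(j)}_t)-\E_\bx\big[s(X^{(j)}_t)\mid\F_{j-1}\big]\Big).
\]
The last sum is a martingale in $i$ with variance at most $L\sigma^2\le\eps^3$. By Kolmogorov's inequality, its largest absolute value exceeds $\eps$ with probability at most $\eps$. Together with the claim, this proves the last assertion of the proposition. Taking expectations proves \eqref{eq:mean}, because $|\log\hat z_m|\le n$ always, $\mathbb P(\Omega^c)\le\delta$, and $n\delta\le\eps$. $\Box$

\pf{Theorems \ref{thm:main} and \ref{thm:time}}
Let $\mathcal S$ be a set of starts that contains all constant vectors. Suppose that $z_i(\bx)\le10$ for all $i\le m$ and $\bx\in\mathcal S$. If $i-j\ge k$, then \eqref{eq:theta} and \eqref{eq:z} give $h_{j,i}\le27/\eta$. If $i-j<k$, then $h_{j,i}\le e^{k\sigma}\le3$. So $\kappa_m\le27/\eta$. For $m<L$ it follows that $\kappa_{m+1}\le e^\sigma\kappa_m\le30/\eta$, because $Q_{m+1}1\le e^\sigma$. One of the following two cases therefore occurs.
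\begin{itemize}
\item[(I)] We have $z_m(\bx)\le10$ for all $m$ and all $\bx\in\mathcal S$. Then $\kappa\le30/\eta$, and all levels are regular for all starts in $\mathcal S$.
\item[(II)] There is a first level $m_*$ at which $z_{m_*}(\bx)>10$ for some $\bx\in\mathcal S$. This level is regular for all starts in $\mathcal S$, and for the plain process.
\end{itemize}

Next we find a start with almost no effect. Draw $y_j\sim\pi_j$ independently. The number $z_j(\by)$ depends only on $y_0,\dots,y_{j-1}$, and $\pi_j(h_{j,m})=1$. So \eqref{eq:z} gives, by induction, $\E z_m(\by)\le(1+\eta)^m\le e^{1/L}$. Hence for each $m$ some start $\by$ has $\log z_m(\by)\le\eps$. If $m$ is regular for all starts, \eqref{eq:mean} now gives
\begin{equation}\label{eq:key}
\log z_m(\bx)\le\E_\bx W_m-\E_\by W_m+C\eps\le\Delta(t)+C\eps\qquad\text{for every }\bx .
\end{equation}

Take $\mathcal S=\X^{L+1}$. In case (I), combine \eqref{eq:tv} and \eqref{eq:key} with $1-1/z\le\log z$ to get $d(t)\le\Delta(t)+C\eps$. In case (II), \eqref{eq:key} gives $\Delta(t)\ge\log10-C\eps>2$, and the same inequality is trivial.

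If $\kappa\le30/\eta$, all levels are regular for the plain process. Proposition \ref{prop:rep} then gives Theorem \ref{thm:time}(b). Since $\Delta(t)\le2$ forces case (I), this also completes the proof of Theorem \ref{thm:main}.

If $\kappa\eta\le L^{-2}$, then \eqref{eq:z} gives $z_m\le(1+L^{-2})^m\le e^{1/L}$ for every start. All levels are regular, and Proposition \ref{prop:rep} gives (a).

If $\kappa>30/\eta$, case (II) occurs for every choice of $\mathcal S$. The choice $\mathcal S=\X^{L+1}$ gives $\Delta(t)>2$. For the rest of (c), let $\mathcal S$ be the set of constant vectors and apply Proposition \ref{prop:rep} at level $m_*$. $\Box$

\section{Short ladders}\label{sec:short}

In \cite{Barta} the number of temperatures is proportional to $n$, so $\sigma$ is bounded but not small. Lemmas \ref{lem:slow} and \ref{lem:test} do not apply. Forgetting still implies convergence if it is measured in total variation and is sufficiently accurate.

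\begin{theorem}\label{thm:short}
For every $\sigma_0$ there are constants $c,C>0$ with the following property. Assume (A), let $n/L\le\sigma_0$ and $t=LG$, and suppose that
\[
0<\eta\le\frac cL,\qquad G\ge C\Big(\frac{L}{v\eta}\Big)^2(nL+\log G)^2 .
\]
If $\bar d(t)\le c\sqrt\eta\,L^{-3/2}$, then both $d(t)$ and $d_0(t)$ are at most $2\bar d(t)+\eta$.
\end{theorem}

\begin{remark}
The required burn-in is polynomial in $n$, $L$, $1/v$ and $1/\eta$. The proof also shows that $\bar d(t)\le2\eta\Lambda_L$ once $\eta L\Lambda_L^2$ is small, where $\Lambda_L$ is the linear amplification factor defined below. So the forgetting hypothesis can be met with polynomial parameters whenever $L$, $1/v$ and $\Lambda_L$ are polynomial in $n$.
\end{remark}

\pf{Theorem \ref{thm:short}}
Constants in this proof depend only on $\sigma_0$. The kernel $K_j:=K_{j,\pi_{j-1}}$ preserves $\pi_j$. Given $f$, let $g$ solve $g-K_jg=v(f-\pi_j(f))$ with $\min g=0$. By \eqref{eq:doeblin}, $\max g\le e^\sigma\osc f$. Put
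\[
\Gamma_{j,f}(x,y):=\alpha(x,y)(g(y)-g(x)),\qquad J_jf(y):=\sum_x\pi_j(x)\Gamma_{j,f}(x,y).
\]
The linear operator $J_j$ annihilates constants, and $\osc J_jf\le2e^\sigma\osc f$. If $\rho=\Phi_j(\mu)$, the identity $\rho(I-K_j)g=\rho(K_{j,\mu}-K_j)g$ gives
\begin{align}
(\rho-\pi_j)(f)&=\big(\rho\otimes(\mu-\pi_{j-1})\big)(\Gamma_{j,f})\label{eq:first}\\
&=(\mu-\pi_{j-1})(J_jf)+\big((\rho-\pi_j)\otimes(\mu-\pi_{j-1})\big)(\Gamma_{j,f}).\label{eq:second}
\end{align}
For a terminal level $i$, write $f_j:=J_{j+1}\cdots J_if$. Define
\[
\Lambda_m:=\max_{i\le m}\ \max_{0\le f\le1}\ \sum_{j\le i}\osc f_j .
\]
By convexity the maximum is attained at an indicator function. We have $\Lambda_0=1$ and $\Lambda_m\le\Lambda_{m+1}\le3e^{\sigma}\Lambda_m$.

The last term in \eqref{eq:second} must be controlled with a limited number of test functions. We have
\[
\alpha(x,y)=e^{-s(x)}\int_0^{e^\sigma}1\{e^{s(x)}>\zeta\}\,1\{e^{s(y)}>\zeta\}\,d\zeta .
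\]
So $\Gamma_{j,f}$ is a linear combination of at most $2|\X|$ products $f'\otimes f''$ of $[0,1]$-valued functions. The absolute values of the coefficients sum to $O(\osc f)$.

Fix $A\subset\X$ and let $F_L:=\{1_A\}$. Given $F_j$, let $F_{j-1}$ consist of $1_A$ and the following functions for each $f\in F_j$: the function $J_jf$, all factors $f''$, and $\Gamma_{j,f'}(x,\cdot)$ for all factors $f'$ and all $x\in\X$. Each function is rescaled affinely to have minimum $0$ and maximum $1$, and constant functions are dropped. The union $F$ of these families has $\log|F|=O(nL)$. For $j<L$ put
\[
e_j:=\max\{|(\mu_{j,u}-\pi_j)(f)|:\ f\in F_j,\ t_{j+1}\le u\le t\}.
\]
By \eqref{eq:first}, $|(\rho_{j,u}-\pi_j)(f')|=O(e_{j-1})$ for each factor $f'$. So for $f\in F_j$ the last term in \eqref{eq:second}, with $\mu=\mu_{j-1,u}$, is $O(e_{j-1}^2)$.

Apply Lemma \ref{lem:noise} with $\delta:=c_1\eta/L$, where $c_1$ is a small constant fixed below. If $C$ is large enough in terms of $c_1$, the assumption on $G$ gives $\ell/G\le\delta$ and $2/(\lambda^2G)\le\delta$. On $\Omega$, for $f\in F_j$,
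\[
\big|(\mu_{j,u}-\pi_j)(f)-\theta_{j,u}(f(x_j)-\pi_j(f))-(1-\theta_{j,u})(\bar\rho_{j,u}-\pi_j)(f)\big|\le2\delta .
\]
Alternate this with \eqref{eq:second} along the time chain started from $(i,u)$. For $f\in F_i$ we get
\begin{equation}\label{eq:lin}
(\rho_{i,u}-\pi_i)(f)=\sum_{j<i}\vartheta_j\big(f_j(x_j)-\pi_j(f_j)\big)+O\Big(\Lambda_i\big(\delta+\max_{j<i}e_j^2\big)\Big),
\end{equation}
where
\[
\vartheta_j:=\Big\langle\theta_{j,T_{j+1}}\prod_{j<l<i}(1-\theta_{l,T_{l+1}})\Big\rangle .
\]
These weights do not depend on $\bx$. They lie in $[\eta/(4L),\eta]$, since $t=LG$ and $\eta\le c/L$. The implicit constant in \eqref{eq:lin} does not depend on $c_1$.

Take $c\le c_1$, and let $m$ be the last level with $\eta L\Lambda_m^2\le c_1$. If $e_j\le3\eta\Lambda_m$ for all $j<i$, where $i\le m$, then the error in \eqref{eq:lin} is $O(c_1\eta\Lambda_m/L)$. Fix $c_1$ so small that this error, plus $2\delta$, is at most
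\[
\gamma:=\frac{\eta\Lambda_m}{32L}.
\]
If $i<L$, it follows that $e_i\le\eta+\eta\Lambda_m+\gamma\le3\eta\Lambda_m$. By induction the bound on the error holds for all $i\le m$.

Take $u=t$ and $f=1_A$ in \eqref{eq:lin}, and take expectations. The event $\Omega^c$ and Lemma \ref{lem:noise}(a) each contribute at most $\delta$, so
\[
\Big|\mathbb P_\bx(X^{(i)}_t\in A)-\pi_i(A)-\sum_{j<i}\vartheta_j\big(f_j(x_j)-\pi_j(f_j)\big)\Big|\le\gamma\qquad(i\le m).
\]
The coordinates of $\bx$ can be chosen separately. Hence the oscillation of the sum over all starts is exactly $\sum_{j<i}\vartheta_j\osc f_j$, and this quantity also bounds its absolute value. Let $\omega$ be the maximum of this quantity over $i\le m$ and $A$. Then
\begin{equation}\label{eq:omega}
\bar d(t)\ge\omega-2\gamma,\qquad\omega\ge\frac{\eta(\Lambda_m-1)}{4L}.
\end{equation}

Suppose $m<L$. Then $\Lambda_m\ge(3e^\sigma)^{-1}\sqrt{c_1/(\eta L)}$, which is at least $2$ if $c$ is small. So \eqref{eq:omega} gives $\bar d(t)\ge\eta\Lambda_m/(16L)$. For small $c$ this exceeds $c\sqrt\eta L^{-3/2}$, contrary to the hypothesis.

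Hence $m=L$. By \eqref{eq:omega}, $\gamma\le\omega/8+\eta/(32L)$ and $\frac34\omega\le\bar d(t)+\eta/(16L)$. Therefore $d(t)\le\omega+\gamma\le2\bar d(t)+\eta$. For the plain process the same induction applies with all $\vartheta_j=0$, and gives $d_0(t)\le\gamma$. $\Box$

\section{Examples}\label{sec:ex}

\noindent{\bf Multimodal targets.} The factor $\kappa$ is small whenever the local chains escape quickly from sets of small probability. They may take arbitrarily long to move between large sets.

\begin{prop}\label{prop:sse}
Let $p,\gamma\in(0,1]$. Suppose that for every $j\ge1$ and every $\phi\ge0$ with $\pi_j(\phi>0)\le p$,
\[
\pi_j\big(\phi\,(I-P_j)\phi\big)\ge\gamma\,\pi_j(\phi^2).
\]
If $v\le1/2$ and $L\ge5n^2/\gamma$, then $\kappa\le8/p$.
\end{prop}

\pf{Proposition \ref{prop:sse}}
Fix $m$. Write $h_j:=h_{j,m}$, and let $\|\cdot\|_j$ be the norm of $L^2(\pi_j)$. Let $a\ge1/p$, $g:=R_jh_j$ and $\phi:=(g-a)_+$. Since $\pi_j(g)=1$, Markov's inequality gives $\pi_j(\phi>0)\le p$.

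We have $g+\frac{1-v}v(I-P_j)g=h_j$. Also $(I-P_j)g\ge(I-P_j)\phi$ on $\{\phi>0\}$. Subtract $a$ from the identity, multiply by $\phi$ and integrate. Cauchy--Schwarz then gives $(1+\gamma)\|\phi\|_j\le\|(h_j-a)_+\|_j$. As $h_{j-1}\le e^\sigma g$ and $\pi_{j-1}\le e^\sigma\pi_j$,
\[
\|(h_{j-1}-e^\sigma a)_+\|_{j-1}\le\frac{e^{3\sigma/2}}{1+\gamma}\,\|(h_j-a)_+\|_j .
\]
Let $l:=\lceil4n/\gamma\rceil$, so that $l\sigma\le1$ and $(1+\gamma)^{-l}\le e^{-2n}$. If $m-j<l$, then $h_j\le e$. Otherwise iterate $l$ times, starting from $h_{j+l}\le e^n$ and $a=1/p$. This gives $\|(h_j-e/p)_+\|_j\le e^{3/2-n}$. Since $\pi_j\ge e^{-2n}$, we get $h_j\le e/p+e^{3/2}\le8/p$. $\Box$

\medskip
For instance, let $P_j$ be reversible. Suppose $\X$ splits into sets of $\pi_j$-mass at least $2p$, on each of which the restricted chain has spectral gap at least $2\gamma$. The hypothesis then holds, because $\phi$ vanishes on at least half of each set, so that its variance there is at least half its second moment. The partitions at different temperatures may be unrelated. Compare the conditions for parallel tempering in \cite{WSH}. Taking $v=1/2$, Theorem \ref{thm:time}(a) gives convergence from every start, to accuracy $\eps'$, in time polynomial in $n$, $1/p$, $1/\gamma$ and $1/\eps'$.

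\medskip\noindent{\bf The needle in a haystack.} This is the cautionary example of \cite{Barta}. Let $\X=\{0,1\}^q$, let $n\ge q\log2$ be of order $q$, and let $S=n1_{\{x^*\}}$. Take lazy random walk Metropolis kernels, and parameters that satisfy (B) and are polynomial in $q$.

Barta's argument applies to any ladder. Until it hits $x^*$, the plain process started from uniform coordinates agrees with the process for $S=0$, whose coordinates stay uniform. So it hits $x^*$ by time $t$ with probability at most $(L+1)(t+1)2^{-q}$, although $\pi(x^*)\ge1/2$. The plain process has forgotten its start and has not converged. Thus Theorem \ref{thm:main} is false without the retained copies.

To estimate $\kappa$, let $j$ be the first level with $e^{j\sigma}\ge2L/v$, which exists for large $q$. Then $\pi_j(x^*)\le2eL2^{-q}/v$. Heating from level $L$ to level $j$ uses at most $L/v$ local moves on average, and each leaves $x^*$ with probability at most $v/(2L)$. So the heated sample is at $x^*$ with probability at least $1/4$, and \eqref{eq:heat} gives
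\[
\kappa\ge\frac{v\,2^q}{8eL}.
\]
For large $q$, Theorem \ref{thm:time}(c) applies. The process with retained copies remembers its start, and this shows in its energies.

\section{Convergence diagnostics}\label{sec:diag}

Under (A) and (B), Theorem \ref{thm:time} gives a between-run test for the plain process. Choose a state $x$. Run the plain process once, and run the process once with $M$ copies of $x$ in every history. Raise an alarm if the two values of $W_m$ differ by more than $1$ for some $m$.

If the plain process has not converged, in the sense that $d_0(t)>C\eps$, then some $x$ raises the alarm with probability at least $1-4\eps$. If $G\ge\kappa L^2M$, then every $x$ passes with probability at least $1-4\eps$. The test reads one energy per temperature. So the blindness of between-run comparisons found in \cite{Barta} comes from discarding the start before any other coordinate can use it.

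The results have the following limitations.
\begin{itemize}
\item As in the Markov chain inequality, the guarantee involves all starting states, and we do not say how to find a revealing one. For Markov chains, diagnosing convergence is computationally hard \cite{BBM}; see also \cite{Smola} on the limits of finite lists of diagnostics. Our theorems remove the need to search for a revealing statistic, but not the need to search for a start.
\item An alarm does not prove that the plain process is wrong. The lower bound in Theorem \ref{thm:time}(c) concerns the process with retained copies, from its worst start and at its worst temperature.
\item The polynomials in (B) are far too large to serve as tuning advice. We do not know whether Theorem \ref{thm:main} remains true when $L$ is proportional to $n$, where we have only Theorem \ref{thm:short}.
\end{itemize}

\end{document}
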